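# Resolution Limit of Degeneracy Detection in Algebraic Models at Unknown Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** A geometric model fitted to noisy points must be checked for degeneracy, usually without knowledge of the noise level. We ask how small a departure from degeneracy any method can detect. We assume $N$ points in the unit ball, isotropic Gaussian noise of unknown level $\epsilon\le1$, an arbitrary algebraic general model, and a compact nonsingular algebraic degenerate model. We show that a departure of order $\epsilon N^{-1/(4\kappa)}$, in truncated root mean square distance, can always be detected. Here $\kappa$ is the *multiplicity* with which the general model can vanish on the degenerate configuration. We prove that this order is optimal under explicit conditions, which cover the planarity and rotation tests for two views and the comparison of an irreducible hypersurface with all those of a higher degree. The bounds contain no logarithmic factors and extend to adversarial outliers. A single criterion attains them uniformly in $\epsilon$, although it is given neither the noise level nor the general model. By contrast, the geometric AIC prefers a conic to a line, when the true points are collinear, with probability tending to one.

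**Keywords:** model selection, degeneracy detection, geometric AIC, minimax testing, multiplicity, structure from motion

## 1. Introduction

### 1.1. Degeneracy and the Noise Level

A conic fitted to collinear points is meaningless, and so is a scene reconstructed from a camera that has only rotated. A vision system must recognize such degeneracies from noisy data. Kanatani (1998) proposed the *geometric AIC* for this purpose. It estimates the noise level from the residual of a general model, and then asks whether a degenerate model would predict future data better. He also remarked that there was no principle for deciding whether one such criterion is better than another.

The noise estimate is the weak step, because the general model loses its regularity exactly where degeneracy occurs.

**Example 1.** Let $N$ true points lie on the $x$-axis, and add independent noise $\epsilon(\xi_\alpha,\xi'_\alpha)$ with standard normal components. Let $J_L$ and $J_C$ be the least sums of squared distances to a line and to a conic. The geometric AIC selects the line when $J_L/J_C<1+6/(N-5)$.

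The pair of lines $y=\pm\epsilon\sqrt{2/\pi}$ is a conic, and also a limit of ellipses. Hence

$$J_C\le\epsilon^2\sum_\alpha\bigl(|\xi'_\alpha|-\sqrt{2/\pi}\bigr)^2=(1-2/\pi+o_P(1))N\epsilon^2 .$$

On the other hand, $J_L$ is the smallest eigenvalue of the centered scatter matrix. Project the two data columns onto an $(N-2)$-dimensional subspace orthogonal to the constant vector and to the true abscissae. This can only reduce the scatter, and it leaves pure noise, so $J_L\ge(1-o_P(1))N\epsilon^2$.

The ratio is thus at least $\pi/(\pi-2)-o_P(1)\approx2.75$. *The wrong model is selected with probability tending to one, uniformly in the noise level.*

**Example 2.** For two views, the geometric AIC declares the scene planar when the ratio of the planar residual to the epipolar residual is below about 3. To first order, this ratio is 2 plus the mean squared departure from planarity in units of $\epsilon^2$. This suggests that parallax well below the noise level is missed however many points are matched. How much of it could be seen?

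In this paper, we compare criteria by the smallest departure from degeneracy that they reliably detect. We call the best possible value the *resolution limit*. We bound it for every algebraic general model and every compact nonsingular degenerate model, and we determine its order under explicit conditions.

The table shows some consequences for isotropic Gaussian noise without outliers. The points are spread near a bounded arc or patch, and the limit is in units of $\epsilon$.

| Degenerate model | General model | Resolution limit |
|---|---|---|
| line | circle | $N^{-1/2}$ |
| planar scene or rotation | epipolar, points not collinear | $N^{-1/4}$ |
| planar scene | uncalibrated epipolar, points nearly collinear | $N^{-1/8}$ |
| line | conic | $N^{-1/8}$ |
| irreducible, degree $j$ | degree $k>j$ | $N^{-1/(4\lfloor k/j\rfloor)}$ |

The mechanism is already visible in Example 1. If $\kappa$ sheets of the general model can merge onto the degenerate one, they can be placed so as to imitate $2\kappa-1$ moments of additional noise. We show that nothing worse can happen, however singular the general model is.

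### 1.2. Geometric Inference and Mixture Estimation

The geometric MDL (Kanatani 2004), the geometric BIC (Kanatani 2010) and GRIC (Torr 1998) change the penalty or truncate the residual. They remain comparisons of penalized residuals. The failure of $\chi^2$ approximations at singularities is well understood for models of fixed dimension (Drton 2009), but here every datum brings its own unknown position.

Adjusted least squares removes the bias of polynomial moments by deconvolution (Kukush et al. 2004). Shklyar's consistency theorem for unknown noise level, restated by Usevich and Markovsky (2016), assumes that the points determine the hypersurface stably, which excludes the situation of Example 1. González-Sanz et al. (2025) estimate general algebraic sets when the noise covariance is known. Lerario et al. (2025) and Tamai (2026) test whether the observed distribution lies near a variety, without separating noise from geometry.

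The closest results concern mixtures of $k$ Gaussians on the line. Lindsay (1989) estimates the common variance by increasing it until the deconvolved moment matrix loses positivity. Wu and Yang (2020) prove that the worst-case rate for the variance is $N^{-1/(2k)}$, using Gauss quadrature for the lower bound.

We borrow both ideas. We also use the known device of splitting a Gaussian observation by adding and subtracting artificial noise (Tian 2020; Leiner et al. 2025), and normalization of a polynomial by its Taylor coefficients (cf. Taubin 1994).

What is new is the local theory for varieties of any dimension, in which multiplicity takes the place of the number of components. It rests on a pointwise inequality valid at all singularities (Lemma 1) and on a quadrature that stays accurate on curved sheets (Lemma 4). Even on the line, it improves the local variance bound of Wu and Yang (Section 7.2).

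## 2. Algebraic Models

### 2.1. Definition

We observe

$$a_\alpha=\bar a_\alpha+\epsilon\,\xi_\alpha\in\mathbb R^m,\qquad \alpha=1,\dots,N,\tag{1}$$

where the $\xi_\alpha$ are independent standard normal vectors. The *configuration* $\{\bar a_\alpha\}$ and the *noise level* $\epsilon>0$ are unknown. A common positive definite covariance matrix known up to scale reduces to this form by a linear change of coordinates.

An adversary, who sees the data and may randomize, can then replace up to $\omega N$ of them by arbitrary *outliers*. The bound $\omega\ge0$ is known. We put

$$\eta=N^{-1/2}+\omega.\tag{2}$$

Let $B$ be the closed unit ball, $\Pi_n$ the space of real polynomials of degree at most $n$ on $\mathbb R^m$, and $V(p)$ the real zero set of a polynomial map $p$. The letter $Z$ denotes a standard normal vector. The positive constants $c$ and $C$ vary from line to line. They never depend on $N$, $\omega$, $\epsilon$ or the configuration.

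On polynomials, the heat operator $H_t=\exp(t\Delta/2)$ is defined for all real $t$. It satisfies $H_sH_t=H_{s+t}$, and $H_tg(x)=E[g(x+\sqrt t\,Z)]$ for $t\ge0$.

A *general model* is a closed cone $\mathcal P\subset(\Pi_k)^L$, not necessarily convex. Its *members* are the sets $V(p)$ with $0\ne p\in\mathcal P$. They may be singular or reducible.

A *nonsingular model* of codimension $r$ is a compact set $\mathcal Q\subset(\Pi_l)^r$ such that, for each $q\in\mathcal Q$, the Jacobian matrix $\nabla q$ has rank $r$ on $V(q)\cap B$. Its members are the sets $V(q)$. The degenerate model will be of this kind. Compactness and the implicit function theorem give, for $q\in\mathcal Q$ and $x\in B$,

$$|q(x)|\asymp\min\{1,d(x,V(q))\},\qquad |q(x)|+s_r(\nabla q(x))\ge c.\tag{3}$$

Here $d$ is Euclidean distance, $s_r$ is the $r$th singular value, and $\asymp$ means equality up to constant factors.

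The *departure* of a configuration from $\mathcal Q$ is $\rho=\inf_{q\in\mathcal Q}\rho(q)$, where

$$\rho(q)^2=\frac1N\sum_\alpha\min\Bigl\{1,\frac{d(\bar a_\alpha,V(q))^2}{\epsilon^2}\Bigr\}.\tag{4}$$

This is the root mean square distance in units of $\epsilon$, truncated so that a few remote points cannot dominate. For a configuration in $B$ and $\epsilon\le1$, eq. (3) gives

$$\rho(q)^2\asymp\frac1N\sum_\alpha\frac{|q(\bar a_\alpha)|^2}{|q(\bar a_\alpha)|^2+\epsilon^2}.\tag{5}$$

### 2.2. Resolution Limit

The difficulty of detection depends on where the points are. Fix a probability measure $\nu$ whose support $X$ is a compact subset of the interior of $B$. Assume that $X$ lies in a member of $\mathcal Q$ and in a member of $\mathcal P$.

Fix also $b>0$. A configuration in $B$ is *admissible* if it lies on a member of $\mathcal P$ and its empirical measure is within 1-Wasserstein distance $b$ of $\nu$.

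A test *resolves* $\rho_0$ if, for every $\epsilon\in(0,1]$, every admissible configuration and every adversary, it answers "degenerate"

- with probability at least $0.9$ when the configuration lies on a member of $\mathcal Q$;
- with probability at most $0.1$ when $\rho\ge\rho_0$.

The *resolution limit* $\rho^*$ is the infimum of the values that some test resolves.

The *leading form* of $p$ at $x$ is the lowest nonzero homogeneous part of its Taylor expansion there. Its degree is the order $\operatorname{ord}_xp$. The *multiplicity* of the degeneracy is

$$\kappa=\max_{0\ne p\in\mathcal P}\ \min_{x\in X}\ \operatorname{ord}_xp,\qquad 1\le\kappa\le k.\tag{6}$$

We distinguish four situations. In the first two, $X'$ denotes a dense subset of $X$.

- **(D)** *Drop in dimension.* We have $\kappa=1$ and $L<r$. Some $p\in\mathcal P$ vanishes on $X$, with $\nabla p$ of rank $L$ on $X'$.
- **(M)** *Merging sheets.* We have $\kappa\ge2$ and $L=1$. Some $p\in\mathcal P$ has order exactly $\kappa$ on $X'$, and $H_{-t}p\in\mathcal P$ for all small $t>0$. If $\kappa\ge3$, each of its leading forms on $X'$ is a multiple of a power of a linear form.
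- **(E)** *Extra points.* We have $\kappa=1$. For some $z\in B$, the set $X\cup\{z\}$ lies in a member of $\mathcal P$ but in no member of $\mathcal Q$.
- **(R)** *Regular case.* We have $L=r=1$, $\mathcal P$ is a linear space, and $\mathcal Q$ lies in a proper subspace of it. The elements of $\mathcal P$ vanishing on $X$ are the scalar multiples of one $q_0\in\mathcal Q$.

*Remark 1.* The condition on $H_{-t}p$ holds for every translation-invariant linear space $\mathcal P$, because such a space is closed under differentiation. The condition on leading forms holds whenever $X$ is a patch of a smooth hypersurface.

**THEOREM 1** *Given $\mathcal P$, $\mathcal Q$ and $\nu$, there is $b_0>0$ such that the following hold for each $b\in(0,b_0]$ and all $\eta\le c$.*

1. *In every case, $\rho^*\le C\eta^{1/(2\kappa)}$.*
2. *Under (D), (M) or (E), $\rho^*\ge c\eta^{1/(2\kappa)}$. If (D) or (M) holds with $X'=X$, this remains true when the noise level is known to lie in $[\epsilon_0,2\epsilon_0]$, with $c$ independent of $\epsilon_0\in(0,1/2]$.*
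3. *Under (R), $c\eta\le\rho^*\le C\eta$.*

### 2.3. The Criterion

For a polynomial $g$ and a trial noise level $\sigma>0$, define the *local norm*

$$\|g\|_{x,\sigma}^2=\sum_\beta\frac{\sigma^{2|\beta|}}{\beta!}\,(\partial^\beta g(x))^2,\tag{7}$$

where $\beta$ runs over all multi-indices. It is nondecreasing in $\sigma$ and positive for $g\ne0$. We write $\|g\|=\|g\|_{0,1}$.

The *corrected mean* of $g\ne0$ is

$$R(g,\sigma)=\frac1N\sum_\alpha\psi_{g,\sigma}(a_\alpha),\qquad
\psi_{g,\sigma}(a)=E_\zeta\left[\frac{(H_{-2\sigma^2}g)(a-\sigma\zeta)}{\|g\|_{a+\sigma\zeta,\sigma}}\right],\tag{8}$$

where $\zeta$ is standard normal. When $\sigma=\epsilon$, the points $a_\alpha\pm\sigma\zeta$ are independent, like Kanatani's current and future data. One gives an unbiased estimate of $g(\bar a_\alpha)$, and the other gives its weight.

Fix an error probability $\gamma\in(0,1)$. Proposition 3 below supplies constants $K_n$ that depend only on $m$, $n$ and $\gamma$. The criterion has two steps.

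1. *Bound the noise level.* Increase $\sigma$ until a nonnegative polynomial has a significantly negative corrected mean:
$$\hat\epsilon=\inf\{\sigma>0:\ R(g,\sigma)<-K_n\eta\ \text{ for some }n\text{ and some nonzero }g\in\Pi_n\text{ with }g\ge0\text{ on }\mathbb R^m\}.\tag{9}$$

2. *Test the model.* Accept a set $T$ if there is a level $\sigma\le\hat\epsilon$ at which
$$|R(g,\sigma)|\le K_n\eta\quad\text{for all }n\text{ and all nonzero }g\in\Pi_n\text{ vanishing on }T.\tag{10}$$
Answer "degenerate" if some member of $\mathcal Q$ is accepted.

Neither step refers to $\mathcal P$, $\nu$ or $\kappa$.

**THEOREM 2** *For every configuration in $\mathbb R^m$ and every $\epsilon>0$, there is an event of probability at least $1-\gamma$ on which the following all hold, whatever the adversary does.*

1. *We have $\hat\epsilon\ge\epsilon$, and every set containing the configuration is accepted.*
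2. *If a nonzero polynomial in $\Pi_k$ vanishes on the configuration and $\eta\le c$, then $\hat\epsilon^2\le(1+C\eta^{1/k})\epsilon^2$. Here $c$ and $C$ depend only on $m$, $k$ and $\gamma$.*
3. *Suppose that the configuration is admissible for some $\mathcal P$, $\mathcal Q$, $\nu$ and $b\le b_0$, and that $\epsilon\le1$ and $\eta\le c$. Then $\hat\epsilon^2\le(1+C\eta^{1/\kappa})\epsilon^2$, and every accepted $V(q)$ with $q\in\mathcal Q$ has $\rho(q)\le C\eta^{1/(2\kappa)}$. Under (R), it has $\rho(q)\le C\eta$.*

Section 3 contains preliminaries. We prove Theorem 2 in Section 4 and Theorem 1 in Section 5.

## 3. Corrected Means

### 3.1. Local Norm

In this section, constants depend only on $m$ and $n$ unless stated otherwise.

**PROPOSITION 1** *Let $f,g\in\Pi_n$, $w\in\mathbb R^m$ and $|t|\le2\sigma^2$. Then*

$$c(1+|w|)^{-n}\|g\|_{x,\sigma}\le\|g\|_{x+\sigma w,\sigma}\le C(1+|w|)^n\|g\|_{x,\sigma},\tag{11}$$

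$$\|fg\|_{x,\sigma}\le C\|f\|_{x,\sigma}\|g\|_{x,\sigma},\qquad
\|H_tg\|_{x,\sigma}+\sigma^{|\beta|}\|\partial^\beta g\|_{x,\sigma}\le C\|g\|_{x,\sigma},\tag{12}$$

$$|H_tg(x+\sigma w)-g(x)|\le C\bigl(|w|+|t|/\sigma^2\bigr)(1+|w|)^n\|g\|_{x,\sigma}.\tag{13}$$

**Proof:** Replacing $g$ by $g(x+\sigma\,\cdot)$ reduces everything to $x=0$ and $\sigma=1$. All the operations are then linear or bilinear maps of fixed finite-dimensional spaces, which gives eq. (12).

The matrix of translation by $w$ has polynomial entries of degree at most $n$. This gives the upper bound in eq. (11), and translating back gives the lower bound. The functional in eq. (13) has coefficients that are polynomials in $(t,w)$, of degree at most $n$ in $w$, vanishing at $(0,0)$. □

The Hermite polynomials $\mathrm{He}_\beta=H_{-1}(w^\beta)$ are orthogonal for the standard normal law, with squared norms $\beta!$. Parseval's identity for $f(x+\sqrt t\,Z)$ reads

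$$H_t(f^2)=\sum_\beta\frac{t^{|\beta|}}{\beta!}(\partial^\beta H_tf)^2,\qquad t\ge0.\tag{14}$$

### 3.2. Expectation and Fluctuation

Put $\bar\psi_{g,\sigma}(x)=E[\psi_{g,\sigma}(x+\epsilon\xi)]$ and $\bar R(g,\sigma)=N^{-1}\sum_\alpha\bar\psi_{g,\sigma}(\bar a_\alpha)$. Write

$$v^2=\epsilon^2+\sigma^2,\qquad\theta=\frac{\epsilon^2-\sigma^2}{\epsilon^2+\sigma^2}.$$

Thus $\theta$ measures the error in the trial level.

**PROPOSITION 2** *For nonzero $g\in\Pi_n$,*

$$\bar\psi_{g,\sigma}(x)=E\left[\frac{(H_{2\sigma^2\theta}\,g)(x+\theta vZ)}{\|g\|_{x+vZ,\sigma}}\right].\tag{15}$$

*If $\epsilon/2\le\sigma\le2\epsilon$ and $g(x)\ge0$, then*

$$\bar\psi_{g,\sigma}(x)\ge c\,\frac{g(x)}{\|g\|_{x,\epsilon}}-C|\theta|.\tag{16}$$

**Proof:** Write $\epsilon\xi+\sigma\zeta=vZ$. Given $Z$, the vector $\epsilon\xi-\sigma\zeta$ is normal with mean $\theta vZ$ and covariance $v^2(1-\theta^2)I=2\sigma^2(1+\theta)I$. Averaging the numerator in eq. (8) therefore applies $H_{2\sigma^2(1+\theta)}$, which gives eq. (15).

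Now let $\epsilon/2\le\sigma\le2\epsilon$. By eq. (13), the numerator in eq. (15) differs from $g(x)$ by at most $C|\theta|(1+|Z|)^{n+1}\|g\|_{x,\sigma}$. By eq. (11), the denominator is within a factor $C(1+|Z|)^n$ of $\|g\|_{x,\sigma}\asymp\|g\|_{x,\epsilon}$. Taking expectations gives eq. (16). □

We use the following standard maximal inequality. Let $\mathcal F$ be a class of functions whose subgraphs form a semialgebraic family, with $|F|\le G$ for all $F\in\mathcal F$. For independent $U_1,\dots,U_N$,

$$E\sup_{F\in\mathcal F}\Bigl|\frac1N\sum_\alpha\bigl(F(U_\alpha)-EF(U_\alpha)\bigr)\Bigr|\le\frac{C_{\mathcal F}}{\sqrt N}\max_\alpha\bigl(EG(U_\alpha)^2\bigr)^{1/2}.\tag{17}$$

Such a family has finite Vapnik–Chervonenkis dimension (Goldberg and Jerrum 1995). The bound then follows from Theorems 2.6.7 and 2.14.1 of van der Vaart and Wellner (1996). The proof, by symmetrization and conditional chaining, does not need identical distributions.

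**PROPOSITION 3** *There are constants $K_n=K(m,n,\gamma)$ and an event $\mathcal E$ of probability at least $1-\gamma$ on which*

$$|R(g,\sigma)-\bar R(g,\sigma)|\le K_n\eta\tag{18}$$

*for all $n\ge1$, all nonzero $g\in\Pi_n$, all $\sigma>0$ and all choices of the outliers.*

**Proof:** Let $F_{g,\sigma}(a,\zeta)$ be the quotient in eq. (8). It is semialgebraic in $(g,\sigma,a,\zeta)$. By eqs. (11) and (12), $|F_{g,\sigma}(a,\zeta)|\le C(1+|\zeta|)^n$.

Apply eq. (17) to $U_\alpha=(a_\alpha,\zeta_\alpha)$, with independent $\zeta_\alpha$, and use Jensen's inequality to average over the $\zeta_\alpha$. For the uncorrupted data we obtain $E\sup_{g,\sigma}|R-\bar R|\le A_nN^{-1/2}$, where $A_n$ depends only on $m$ and $n$.

We may take $A_n\ge\sup|\psi_{g,\sigma}|$, so the outliers change $R$ by at most $2A_n\omega$. Put $K_n=2^nA_n/\gamma$. By Markov's inequality, eq. (18) fails for a given $n$ with probability at most $2^{-n}\gamma$. □

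## 4. Resolution of the Criterion

### 4.1. Overestimation of the Noise Level

Suppose that the configuration lies on $V(p)$ and that the trial level is too high. We construct a nonnegative polynomial whose expected score $\bar\psi$ is negative at *every* point of $V(p)$, singular or not.

For a nonzero $p\in\Pi_k$ and $1\le j\le k$, put

$$\Lambda_j(x)=\frac{1}{\|p\|_{x,\epsilon}^2}\sum_{|\beta|\le j}\frac{\epsilon^{2|\beta|}}{\beta!}(\partial^\beta p(x))^2.\tag{19}$$

Note that $\Lambda_k\equiv1$.

**LEMMA 1** *Suppose that $p$ vanishes on the configuration and that $N^{-1}\sum_\alpha\Lambda_j(\bar a_\alpha)\ge\lambda>0$. If $\eta\le c\lambda$, then on $\mathcal E$*

$$\hat\epsilon^2\le\bigl(1+C(\eta/\lambda)^{1/j}\bigr)\epsilon^2 .$$

*The constants depend only on $m$, $k$ and $\gamma$.*

**Proof:** Let $0<s\le1/2$. Put $\sigma^2=\epsilon^2(1+s)/(1-s)$, so that $\theta=-s$, and put $t=2\sigma^2s$. Define two polynomials of degree at most $2k$:

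$$\Phi(x)=\|p\|_{x,\sqrt t}^2,\qquad g=H_t\bigl(2^{k+1}p^2-\Phi\bigr).\tag{20}$$

We first show that $g$ is positive. Apply eq. (14) to each $\partial^{\beta'}p$ and use $\sum_{\beta'+\beta''=\beta}1/(\beta'!\,\beta''!)=2^{|\beta|}/\beta!$. This gives

$$H_t\Phi=\sum_\beta\frac{(2t)^{|\beta|}}{\beta!}(\partial^\beta H_tp)^2\le2^kH_t(p^2).$$

Hence $g\ge2^kH_t(p^2)>0$.

Next let $p(x)=0$. Since $2\sigma^2\theta=-t$, the numerator in eq. (15) is

$$2^{k+1}p(x')^2-\Phi(x'),\qquad x'=x-svZ.$$

Because $v\le\sqrt2\,\sigma$, we can write $x'=x+\sqrt t\,w$ with $|w|\le\sqrt s\,|Z|$. Apply eq. (13) without a heat operator, and eq. (11), both at scale $\sqrt t$. They give

$$p(x')^2\le Cs(1+|Z|)^{2k+2}\,\Phi(x),\qquad\Phi(x')\ge c(1+|Z|)^{-2k}\,\Phi(x).$$

The denominator in eq. (15) is within a factor $C(1+|Z|)^{2k}$ of $\|g\|_{x,\sigma}$. Treating the two terms separately, we obtain

$$\bar\psi_{g,\sigma}(x)\le(Cs-c)\,\frac{\Phi(x)}{\|g\|_{x,\sigma}}.$$

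Since $s\epsilon^2\le t\le\sigma^2\le3\epsilon^2$, we have $\Phi(x)\ge s^j\Lambda_j(x)\|p\|_{x,\epsilon}^2$. Also, eq. (12) gives $\|g\|_{x,\sigma}\le C\|p\|_{x,\epsilon}^2$. So there are $s_0,c_1>0$, depending only on $m$ and $k$, such that

$$\bar\psi_{g,\sigma}(x)\le-c_1s^j\Lambda_j(x)\qquad\text{for all }x\in V(p)\text{ and }s\le s_0.\tag{21}$$

Choose $s$ by $c_1s^j\lambda=3K_{2k}\eta$. This is allowed when $\eta\le c\lambda$. By eq. (18), $R(g,\sigma)\le-2K_{2k}\eta$. Hence $\hat\epsilon^2\le\sigma^2\le(1+4s)\epsilon^2$. □

### 4.2. Departure of an Accepted Model

**LEMMA 2** *Let the configuration lie in $B$, and let $\epsilon\le1$ and $q\in\mathcal Q$. Suppose that $V(q)$ satisfies eq. (10) at a level $\sigma$ with $\sigma^2\le(1+s)\epsilon^2$, where $0\le s\le1$. Then on $\mathcal E$*

$$\rho(q)^2+|\theta|\le C(\eta+s).$$

**Proof:** Take $g=|q|^2$. Eqs. (10) and (18) give $\bar R(g,\sigma)\le C\eta$. By eq. (12), for $x\in B$,

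$$\|g\|_{x,\epsilon}\le C\sum_i\|q_i\|_{x,\epsilon}^2\le C\bigl(|q(x)|^2+\epsilon^2\bigr).\tag{22}$$

If $\sigma\ge\epsilon$, then $|\theta|\le s$, and the claim follows from eqs. (16), (22) and (5).

Now let $\sigma<\epsilon$, so that $0<\theta<1$, and put $\tau^2=\epsilon^2-\sigma^2$. The heat operator in eq. (15) is now a Gaussian average. The total displacement of the argument of $g$ has variance $\theta^2v^2+2\sigma^2\theta=\tau^2$, and its correlation with $Z$ is $\sqrt\theta$. Thus

$$\bar\psi_{g,\sigma}(x)=E\left[\frac{|q(x+\tau U)|^2}{\|g\|_{x+vZ,\sigma}}\right],\qquad Z=\sqrt\theta\,U+\sqrt{1-\theta}\,U',$$

where $U$ and $U'$ are independent standard normal vectors.

Restrict the expectation to $|U|\le1$ and $|U'|\le1$. There the denominator is at most $\|g\|_{x+vZ,\epsilon}\le C\|g\|_{x,\epsilon}$. By equivalence of norms on $\Pi_l$ and eq. (3),

$$E\bigl[|q(x+\tau U)|^2;\,|U|\le1\bigr]\ge c\sum_i\|q_i\|_{x,\tau}^2\ge c\bigl(|q(x)|^2+\tau^2\bigr).$$

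Therefore

$$\bar\psi_{g,\sigma}(x)\ge c\,\frac{|q(x)|^2+\tau^2}{|q(x)|^2+\epsilon^2}.$$

This fraction is at least the summand in eq. (5). It is also at least $\tau^2/\epsilon^2\ge\theta$. Averaging over the configuration completes the proof. □

**Proof of Theorem 2:** We work on $\mathcal E$.

*Part 1.* If $\sigma\le\epsilon$ and $g\ge0$, then $H_{2\sigma^2\theta}\,g\ge0$, so $\bar R(g,\sigma)\ge0$. By eq. (18), $\hat\epsilon\ge\epsilon$. At $\sigma=\epsilon$ we have $\theta=0$, and eq. (15) vanishes at every zero of $g$. Hence eq. (10) holds for any set containing the configuration.

*Part 2.* This is Lemma 1 with $j=k$ and $\lambda=1$.

*Part 3.* For a polynomial $f$, let $J_f=\sum_{|\beta|\le\kappa}(\partial^\beta f)^2/\beta!$. By eq. (6), each $p\in\mathcal P$ of unit norm has order at most $\kappa$ somewhere on $X$. Thus $\sum_i\int J_{p_i}\,d\nu>0$, and by compactness this sum is bounded below.

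The functions $J_{p_i}$ are uniformly Lipschitz on $B$. Take $b_0$ small, and let $p$ be a unit element of $\mathcal P$ vanishing on the configuration. Then some component $f=p_i$ satisfies $N^{-1}\sum_\alpha J_f(\bar a_\alpha)\ge c$.

In $\|f\|_{x,\epsilon}^2$, the terms with $|\beta|\le\kappa$ sum to at least $\epsilon^{2\kappa}J_f(x)$. The others sum to at most $C\epsilon^{2\kappa}$. For this $f$, therefore,

$$\Lambda_\kappa\ge\frac{J_f}{J_f+C}\ge cJ_f\quad\text{on }B.$$

Lemma 1 gives $\hat\epsilon^2\le(1+C\eta^{1/\kappa})\epsilon^2$. Lemma 2 then gives $\rho(q)^2\le C\eta^{1/\kappa}$.

Finally assume (R), so that $\kappa=1$. On $\mathcal P$, the quadratic form $f\mapsto N^{-1}\sum_\alpha f(\bar a_\alpha)^2$ is within $Cb$ of $\int f^2d\nu$, whose kernel is one-dimensional. For small $b_0$, its second smallest eigenvalue is therefore at least $c$, and its kernel is spanned by $p$.

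For any $q\in\mathcal Q$, let $f$ now be the component of $q$ orthogonal to $p$. Put $S^2=N^{-1}\sum_\alpha q(\bar a_\alpha)^2$. Since $f=q$ on the configuration, the eigenvalue bound and eq. (5) give

$$\|f\|\le CS,\qquad|q(\bar a_\alpha)|\le CS,\qquad\frac{cS}{S+\epsilon}\le\rho(q)\le\frac{CS}{\epsilon}.\tag{23}$$

Suppose that $V(q)$ is accepted at level $\sigma$ and that $S>0$. Lemma 2 gives $|\theta|\le C\eta$, so $\epsilon/2\le\sigma\le2\epsilon$. The polynomial $g=qf$ vanishes on $V(q)$ and equals $q^2$ on the configuration. Moreover, $\|g\|_{\bar a_\alpha,\epsilon}\le C(S+\epsilon)S$. Hence eqs. (10), (18) and (16) yield $S/(S+\epsilon)\le C\eta$. By eq. (23), $\rho(q)\le C\eta$. □

## 5. Undetectable Departures

### 5.1. Quadrature on the General Model

We now place points on the general model so that they imitate extra noise around a degenerate configuration. We begin with the limiting shape of the sheets.

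**LEMMA 3** *Let $P\ne0$ be a quadratic form (with $\kappa=2$) or a multiple of the $\kappa$th power of a linear form. Put $h_0=H_{-1}P$. There is a probability measure $\mu$ with the following properties.*

1. *Its support is a compact subset of $\{h_0=0,\ \nabla h_0\ne0\}$ and lies in a ball about the origin of radius $C(m,\kappa)$.*
2. *It agrees with the standard normal law on $\Pi_{2\kappa-1}$.*
3. *Every element of $\Pi_{2\kappa-1}$ that vanishes on its support is divisible by $h_0$.*

**Proof:** We may rotate the coordinates. Suppose first that $P$ is a multiple of $w_1^\kappa$, so that $h_0$ is a multiple of $\mathrm{He}_\kappa(w_1)$. The $n$-point Gauss–Hermite rule has positive weights on the $n$ simple roots of $\mathrm{He}_n$, and it is exact up to degree $2n-1$.

Let $\mu$ be the product of the $\kappa$-point rule in $w_1$ and the $2\kappa$-point rule in every other coordinate. Properties 1 and 2 follow. An element of $\Pi_{2\kappa-1}$ vanishing on this grid vanishes on all $\kappa$ hyperplanes of $V(h_0)$, which gives property 3.

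Next let $P=\sum_i\lambda_iw_i^2$, so that $h_0=\sum_i\lambda_i(w_i^2-1)$. Let $y$ be uniform on the ball of radius $1/2$ about $(1,\dots,1)$ within the hyperplane $\sum_i\lambda_i(y_i-1)=0$. Let $\mu$ be the law of $(\pm\sqrt{y_i})_i$, with independent fair signs. Property 1 is clear, and property 2 follows from symmetry and $Ey_i=1$.

Any polynomial can be written as

$$\sum_{I\subset\{1,\dots,m\}}f_I(w_1^2,\dots,w_m^2)\prod_{i\in I}w_i .$$

If it vanishes on the support, varying the signs shows that each $f_I$ vanishes on the ball, and hence on the hyperplane. So each $f_I$ is divisible by $\sum_i\lambda_i(y_i-1)$, which gives property 3. □

Curvature perturbs the rescaled sheets at first order in their spacing. The next lemma shows that the moments can nevertheless be matched to much higher order. Put $p_\delta=p$ under (D), and $p_\delta=H_{-\delta^2}p$ under (M).

**LEMMA 4** *Assume (D) or (M), and let $Y\subset X'$ be compact. There are $\delta_Y,C_Y>0$ such that, for $x\in Y$ and $0<\delta\le\delta_Y$, some random vector $w$ satisfies $p_\delta(x+\delta w)=0$, $|w|\le C(m,\kappa)$ and*

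$$|Ew^\beta-EZ^\beta|\le C_Y\,\delta^{2\kappa-|\beta|},\qquad|\beta|<2\kappa.\tag{24}$$

*Moreover, $w$ has variance at least $1/2$ along every unit vector of some subspace of dimension at least $m-r+1$.*

**Proof:** Under (D), let $w_0$ be a sum, with independent fair signs, of an orthonormal basis of $\ker\nabla p(x)$. This kernel has dimension $m-L\ge m-r+1$. We have $p(x+\delta w_0)=O(\delta^2)$, and $\nabla p$ is uniformly surjective on $Y$. So there is a zero $x+\delta w$ with $w=w_0+O(\delta)$, and all the claims follow.

Under (M), let $P_j$ be the homogeneous Taylor part of degree $j$ of $p$ at $x$. Put $h_i=H_{-1}P_{\kappa+i}$. Then

$$h(w):=\delta^{-\kappa}p_\delta(x+\delta w)=\sum_{i=0}^{k-\kappa}\delta^ih_i(w).$$

Every $h_i$ is a combination of Hermite polynomials of degree $\kappa+i$. Hence

$$E[h(Z)f(Z)]=0\qquad\text{for all }f\in\Pi_{\kappa-1}.\tag{25}$$

By compactness, it suffices to treat the points $x\in Y$ near a fixed $x_0\in Y$.

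*Construction.* For each $j<2\kappa$, choose a complement $W_j$, within the forms of degree $j$, of the multiples of the leading form at $x_0$. Put $W=\bigoplus_jW_j$. These spaces remain complements for $x$ near $x_0$. By induction on the degree, every $g\in\Pi_j$ with $j<2\kappa$ can then be written as

$$g=g_W+h_0f,\qquad g_W\in W,\quad f\in\Pi_{j-\kappa},\quad\|f\|\le C_Y\|g\|,\tag{26}$$

where $f=0$ if $j<\kappa$.

Let $\mu$ be the measure of Lemma 3 at $x_0$. No nonzero element of $W$ is divisible by $h_0$, as its highest homogeneous part shows. So the Gram matrix of $W$ under $\mu$ is positive definite.

For $x$ near $x_0$ and small $\delta$, the implicit function theorem moves the support of $\mu$ onto $V(h)$ by a uniformly small continuous displacement. Call the image measure $\mu'$. Its Gram matrix on $W$ is still uniformly positive definite, and its moments on $W$ are nearly normal. Hence there is a small $\phi\in W$ such that $(1+\phi)\mu'$ agrees exactly with the normal law on $W$. This measure is positive, and it has mass one because $1\in W$. Let $w$ have this law.

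*Accuracy.* Let $e_j$ be the maximum of $|Eg(w)-Eg(Z)|$ over $g\in\Pi_j$ with $\|g\|\le1$. It is bounded for each fixed $j$. For $j<2\kappa$, rewrite eq. (26) as

$$g=g_W+hf-\sum_{i\ge1}\delta^ih_if.$$

The first term is integrated exactly. So is the second, because $h(w)=0$ and eq. (25) holds. Since $h_if\in\Pi_{j+i}$,

$$e_j\le C_Y\sum_{i=1}^{k-\kappa}\delta^ie_{j+i}.$$

Downward induction from $j=2\kappa-1$ gives $e_j\le C_Y\delta^{2\kappa-j}$, which is eq. (24). As $\kappa\ge2$, the covariance of $w$ tends to $I$ as $\delta\to0$. □

### 5.2. Comparison of Two Hypotheses

The next lemma is Le Cam's two-point argument, combined with the usual coupling for outliers.

**LEMMA 5** *Consider two hypotheses with noise levels in $(0,1]$. In the first, the configuration is fixed and admissible, and lies on a member of $\mathcal Q$. In the second, the true positions are independent random vectors, and with probability at least $0.9$ they form an admissible configuration with $\rho\ge\rho_0$. Suppose that, for each datum, the $\chi^2$ divergence of its second law from its first is at most $(\eta/20)^2$. Then $\rho^*\ge\rho_0$.*

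**Proof:** Total variation distance is at most half the square root of the $\chi^2$ divergence. If $\omega\le N^{-1/2}$, the joint divergence is at most $(1+1/(100N))^N-1$. The joint laws are then within $0.1$ in total variation.

If $\omega>N^{-1/2}$, each pair of data can be coupled to differ with probability at most $\omega/20$. By Markov's inequality, more than $\omega N$ pairs differ with probability at most $0.05$. Outside that event, an adversary can turn the first sample into the second. Again the observed laws are within $0.1$.

A test resolving $\rho_0$ would answer "degenerate" with probability at least $0.9$ under the first hypothesis and at most $0.2$ under the second. This is impossible. □

**Proof of Theorem 1:** The upper bounds follow from Theorem 2 with $\gamma=0.1$.

For the lower bounds, note that $N\ge\eta^{-2}$ is large. Choose $x_1,\dots,x_N\in X$ whose empirical measure is within $b/2$ of $\nu$. Under (D) or (M), choose them in $X'$. This is the configuration of the first hypothesis. Below, $u>0$ is small.

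*Cases (D) and (M).* Let $Y\subset X'$ be a compact set containing the $x_\alpha$. Let $\epsilon\le1/2$ and $\delta=u\epsilon\le\delta_Y$. The first hypothesis has noise level $\sqrt{\epsilon^2+\delta^2}$. The second has noise level $\epsilon$ and true positions

$$\bar a_\alpha=x_\alpha+\delta w_\alpha,$$

with independent $w_\alpha$ from Lemma 4. These lie on $V(p_\delta)$ and are admissible for small $u$.

After centering at $x_\alpha$ and dividing by $\epsilon$, the two laws of a datum are those of $uZ+\xi$ and $uw_\alpha+\xi$. Let $f_0$ and $f_1$ be their densities, and let $\varphi$ be the standard normal density. We have $f_0\ge2^{-m/2}\varphi$. The Hermite expansion of $(f_1-f_0)/\varphi$ gives

$$\int\frac{(f_1-f_0)^2}{f_0}\le2^{m/2}\sum_\beta\frac{u^{2|\beta|}}{\beta!}\bigl(Ew_\alpha^\beta-EZ^\beta\bigr)^2\le C\bigl(1+C_Y^2\epsilon^2\bigr)u^{4\kappa}.\tag{27}$$

For $|\beta|<2\kappa$ we used eq. (24). For the other terms we used $|w_\alpha|\le C$, $(EZ^\beta)^2\le\beta!$ and $u\le1/2$.

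If $X'=X$, take $Y=X$ and any $\epsilon=\epsilon_0\le1/2$. Otherwise take $Y=\{x_1,\dots,x_N\}$ and $\epsilon\le\min\{1/2,\delta_Y,1/C_Y\}$. In both cases the right-hand side of eq. (27) is at most $Cu^{4\kappa}$. So $u=c\eta^{1/(2\kappa)}$ meets the divergence condition of Lemma 5.

It remains to bound the departure from all members of $\mathcal Q$ at once. We claim that there is $c_2>0$ such that, for every $q\in\mathcal Q$ and every $\alpha$,

$$\Pr\{|q(\bar a_\alpha)|\ge c_2\delta\}\ge c_2.\tag{28}$$

If $|q(x_\alpha)|$ exceeds a sufficiently large constant multiple of $\delta$, this follows from the Lipschitz bound on $q$.

Otherwise, eq. (3) gives $s_r(\nabla q(x_\alpha))\ge c$. The row space of $\nabla q(x_\alpha)$ has dimension $r$, so it meets the subspace of Lemma 4 in a unit vector $e=\nabla q(x_\alpha)^\top y$ with $|y|\le C$. The variable

$$y^\top q(\bar a_\alpha)=y^\top q(x_\alpha)+\delta\,e^\top w_\alpha+O(\delta^2)$$

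is bounded by $C\delta$ and has standard deviation at least $\delta/2$. This proves eq. (28).

Apply eq. (17) to the indicators of the sets $\{|q|\ge t\}$, with $q\in(\Pi_l)^r$ and $t>0$. For large $N$, with probability at least $0.9$, every $q\in\mathcal Q$ satisfies $|q(\bar a_\alpha)|\ge c_2\delta$ for at least $c_2N/2$ indices. Then $\rho\ge cu$ by eq. (5), and Lemma 5 applies.

*Case (E).* Use noise level 1 in both hypotheses. In the second, move each point to $z$ independently with probability $u^2$. The divergence for one datum is $u^4(e^{|z-x_\alpha|^2}-1)\le e^4u^4$, so we may take $u^2=c\eta$.

Since $Nu^2$ is large, the fraction moved lies between $u^2/2$ and $2u^2$ with probability at least $0.9$. The configuration is then admissible. By compactness,

$$\int|q|^2d\nu+|q(z)|^2\ge c\qquad\text{for all }q\in\mathcal Q.$$

If the integral is at least $c/2$, then $\rho(q)$ is bounded below, provided $b_0$ is small. Otherwise the moved points give $\rho(q)\ge cu$. Lemma 5 applies.

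*Case (R).* Use any one noise level $\epsilon\le1$ in both hypotheses. Choose a unit $f_*\in\mathcal P$ orthogonal to all of $\mathcal Q$. Put $\delta=u\epsilon$ and $p=q_0+\delta f_*$, and move each $x_\alpha$ by at most $C\delta$ onto $V(p)$. The divergence for one datum is at most $Cu^2$, so we may take $u=c\eta$.

Since $\|q\|\ge c$ on $\mathcal Q$, the squared distance from $q$ to the line spanned by $p$ is

$$\min_\lambda\bigl(\|q-\lambda q_0\|^2+\lambda^2\delta^2\bigr)\ge c\delta^2.$$

By eq. (23), $S\ge c\delta$ and $\rho(q)\ge cu$. Lemma 5 completes the proof. □

*Remark 2.* Under (D) or (M), the two indistinguishable noise variances differ by the factor $1+c\eta^{1/\kappa}$. So the accuracy of $\hat\epsilon$ in part 3 of Theorem 2 is also optimal in these cases.

*Remark 3.* If $\epsilon$ is known, we can test eq. (10) at $\sigma=\epsilon$. Lemma 2 then gives resolution $C\eta^{1/2}$ for every $\kappa$. The further loss for $\kappa\ge2$ is therefore due entirely to the unknown noise level.

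## 6. 3-D Motion Analysis

### 6.1. The Models

A correspondence is a point $(x,y,x',y')\in\mathbb R^4$. Write $\mathbf x=(x,y,1)^\top$ and $\mathbf x'=(x',y',1)^\top$. The general model consists of the epipolar polynomials

$$p=\mathbf x^\top\mathbf F\mathbf x'.$$

For *calibrated* cameras, $\mathbf F$ ranges over the cone of essential matrices, whose nonzero elements have rank 2. For *uncalibrated* cameras, it ranges over all matrices of rank at most 2. We impose no conditions on the signs of the depths.

The planar model is $\mathbf x\propto\mathbf A\mathbf x'$, with $\mathbf A$ in a compact set of nonsingular matrices. The rotation model is the case $\mathbf A\in SO(3)$. Both are defined by

$$q=\bigl(x(\mathbf A\mathbf x')_3-(\mathbf A\mathbf x')_1,\ \ y(\mathbf A\mathbf x')_3-(\mathbf A\mathbf x')_2\bigr).$$

At a zero of $q$ we have $(\mathbf A\mathbf x')_3\ne0$, since otherwise $\mathbf A\mathbf x'=0$. So both are nonsingular models of codimension 2.

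### 6.2. Planarity Test and Rotation Test

**COROLLARY 1** *In the setting of Theorem 1, let $\mathcal Q$ be the planar or the rotation model, and let $X$ have no isolated points.*

1. *For calibrated cameras, $\rho^*\asymp\eta^{1/2}$.*
2. *For uncalibrated cameras, $\rho^*\asymp\eta^{1/2}$ if the image points of $X$ are not collinear, and $\rho^*\asymp\eta^{1/4}$ if they are.*

**Proof:** A nonzero $p$ has order 2 at a correspondence exactly when $\mathbf F\mathbf x'=0$ and $\mathbf F^\top\mathbf x=0$. For $\mathbf F$ of rank 2, this happens at one correspondence at most, the pair of epipoles. Thus $\kappa=1$ in the calibrated case, and (D) holds with that point removed from $X$.

In the uncalibrated case, three noncollinear image points with $\mathbf F\mathbf x'=0$ force $\mathbf F=0$. So $\kappa=1$ when the points are not collinear. If $\mathbf A$ is a homography satisfied by $X$, then (D) holds with $\mathbf F=[\mathbf e]_\times\mathbf A$ for any $\mathbf e\ne0$.

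If the image points lie on lines $\mathbf l$ and $\mathbf l'$, then $p=(\mathbf l^\top\mathbf x)(\mathbf l'^\top\mathbf x')$ has order 2 throughout $X$. It is harmonic, so $H_{-t}p=p$, and (M) holds with $\kappa=2$. □

For well-spread points without outliers, parallax of order $\epsilon N^{-1/4}$ is thus both necessary and sufficient for guaranteed detection. A fraction $\omega$ of mismatches imposes a floor of order $\epsilon\sqrt\omega$, which no number of points can lower.

## 7. Further Applications

### 7.1. Curve and Surface Representation

**COROLLARY 2** *In the setting of Theorem 1, let $m\ge2$, $\mathcal Q\subset\Pi_j$ and $\mathcal P=\Pi_k$ with $k>j$. Let $q_0\in\mathcal Q$ be irreducible of degree $j$, and let $X$ be the closure of a nonempty relatively open subset of $V(q_0)$. Then*

$$\rho^*\asymp\eta^{1/(2\lfloor k/j\rfloor)}.$$

**Proof:** The common real zeros of two coprime polynomials have dimension at most $m-2$. So a polynomial vanishing on $X$ is divisible by $q_0$. If $p=q_0^if$ with $f$ not divisible by $q_0$, the least order of $p$ on $X$ is therefore $i$. Hence $\kappa=\lfloor k/j\rfloor$.

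If $\kappa\ge2$, then (M) holds with $p=q_0^\kappa$. If $\kappa=1$, then (E) holds with $p=q_0\ell$, where $\ell$ is a nonzero affine function vanishing at some $z\in B\setminus V(q_0)$. □

A line among circles and a circle among conics satisfy (R) when $X$ is an arc, so their limit is of order $\eta$. For a line among conics it is of order $\eta^{1/4}$. Without outliers, halving the detectable departure asymptotically costs a factor of 4 in $N$ in the first two problems and a factor of 256 in the third.

To compare one hyperplane with a union of $k\ge2$ hyperplanes, let $\mathcal P$ consist of the products of $k$ affine functions. Since $H_{-t}(\ell^k)$ is such a product, (M) holds, and the limit is of order $\eta^{1/(2k)}$.

### 7.2. Mixtures on the Line

Let $m=1$ and $\mathcal P=\Pi_k$, so that the true positions take at most $k$ values. Let $\nu$ have $k_0\le k$ atoms, and let $\mathcal Q=\{q_0\}$, where $q_0$ is the monic polynomial with these atoms as simple roots. Then $\kappa=\lfloor k/k_0\rfloor$.

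Without outliers, Theorem 2 estimates the variance with relative error $O(N^{-1/(2\lfloor k/k_0\rfloor)})$, uniformly near $\nu$. For $k\ge2k_0$, (M) holds with $p=q_0^\kappa$, so this rate is optimal by Remark 2. For $k_0$ separated clusters, Theorem 2 of Wu and Yang (2020) bounds the error in the variance by $O(N^{-1/(2(k-k_0+1))})$.

### 7.3. Models That Are Not Nested

The noise estimate of the geometric AIC requires a general model that is known to be correct. Eq. (9) does not.

Consider any finite list of nonsingular models, nested or not. Let $\epsilon\le1$, and suppose that the configuration lies in $B$ and satisfies some polynomial equation of unknown degree $k$. By Theorem 2 and Lemma 2, if $\eta\le c$, then with probability at least $1-\gamma$ every correct model is accepted and every accepted model has departure at most $C\eta^{1/(2k)}$. In particular, the criterion can report that all the listed models are wrong.

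## 8. Concluding Remarks

### 8.1. Summary

We have judged criteria for degeneracy detection by the smallest departure they resolve. For an algebraic general model and a compact nonsingular degenerate model, one criterion resolves departures of order $(N^{-1/2}+\omega)^{1/(2\kappa)}$ noise levels. Under (D), (M) or (E), no method does better by more than a constant factor. In the regular case, the same criterion attains the optimal order $N^{-1/2}+\omega$. These results determine the order of the resolution limit for the two-view tests and for the choice of degree described in Sections 6 and 7.

### 8.2. Remaining Issues

The four situations of Section 2.2 are not exhaustive. In particular, we have no matching lower bound when $\kappa\ge3$ and the leading form is not a power of a linear form. The missing ingredient is a positive quadrature as in Lemma 3, and we do not know when one exists.

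Our results concern what the data can reveal. The constants $K_n$ come from a general maximal inequality and are likely to be too conservative for practical use. We have not studied how to compute eqs. (9) and (10) efficiently. Singular degenerate models, covariances that vary from point to point, and non-Gaussian noise also remain to be treated.
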